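\documentclass[12pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\WLC}{\ensuremath{\mathsf{WLC}}}

\title{Structurally solvable win-lose coordination games:\\ a short proof of their characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Goranko, Kuusisto and R\"onnholm characterised the finite win-lose coordination games that can be surely won by a convention which ignores the names of choices and players. They also showed that a single such convention wins all of these games. We give a simpler proof. It replaces their construction, which passes to a canonical copy of the game and back, by the observation that there are only countably many types of choice profiles.
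\end{abstract}

\section{Introduction}

In a \emph{pure win-lose coordination game} (\WLC{} game), finitely many players each pick one of finitely many choices, and then either all of them win or all of them lose. These are the most basic of the coordination problems discussed by Schelling \cite{Schelling} and Lewis \cite{Lewis}. Suppose that the players may agree on a convention before they see the game, but that the convention has to be \emph{structural}, i.e., independent of the names of the choices and the order of the players. This leads to the following question.

\begin{quote}
\emph{In which games can a structural convention guarantee a win, and can the same convention be used in all of them?}
\end{quote}

\noindent
Goranko, Kuusisto and R\"onnholm \cite[Theorems 5.1 and 5.2]{GKR} answered it in two parts.

\begin{enumerate}
\item[(i)] No structural convention guarantees a win in a \emph{structurally indeterminate} game, that is, a game in which every winning profile can be spoiled by mixing its symmetric images.
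\item[(ii)] One structural protocol guarantees a win in all other \WLC{} games.
\end{enumerate}

Part (i) is immediate, and we keep the original argument. The work lies in (ii). A game may have several incompatible solutions, and the players must settle on one of them however the game is presented. In \cite{GKR} they do so by finding a canonical copy of the game, selecting a profile there, and translating it back. Our contribution is a proof of (ii) without these three steps. We number the types of profiles arbitrarily, and the players use the first type that guarantees a win. Both required properties can then be read off from the definition of a type. The proof relies on no earlier result.

The ingredients have precedents. Symmetry as a constraint on players without a common language was studied by Crawford and Haller \cite{CH} and by Al\'os-Ferrer and Kuzmics \cite{AK}. Apart from \cite{GKR}, the closest work is that of Treutlein, Dennis, Oesterheld and Foerster \cite[Section 5]{TDOF}. In a setting with expected payoffs, they rank symmetrised policies by an isomorphism-invariant tie-breaking function, built from normal forms of histories and a random hash function. Our numbering plays the same role, and it exists by counting. Taking the first candidate in a list that passes a test is also an old device, used in universal search \cite{Levin} and in communication without a common language \cite{GJS}. The only earlier proof of (ii) known to us is the one in \cite{GKR}. In Section~\ref{sec:comparison} we compare our proof with it, and also with the standard method of choosing a representative of each isomorphism class.

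\section{Win-lose coordination games and their symmetries}

The notions in this section come from \cite{GKR}, apart from the shorthand `safe'. Since different players have disjoint sets of choices, we write profiles as sets instead of tuples.

\subsection{The setting}

\begin{definition}
A \textbf{\WLC{} game} $G=(A,C_1,\dots,C_n,W_G)$ consists of a finite set $A$ of \textbf{choices}, a partition of $A$ into nonempty sets $C_1,\dots,C_n$, one for each player, and a set $W_G$ of \textbf{winning} profiles. Here a \textbf{profile} is a subset of $A$ with exactly one element in each $C_i$.

A set $X\subseteq A$ is \textbf{safe} if it includes at least one profile and every profile included in $X$ is winning.
\end{definition}

A \textbf{protocol} $\Sigma$ assigns to each \WLC{} game $G$ a set $\Sigma(G)\subseteq A$ that meets every $C_i$. In the role of player $i$, it allows the choices in $\Sigma(G,i):=\Sigma(G)\cap C_i$. A \textbf{principle} is a nonempty class $\mathrm{P}$ of protocols. It \textbf{solves} $G$ if $\{c_1,\dots,c_n\}\in W_G$ whenever $\Sigma_i\in\mathrm{P}$ and $c_i\in\Sigma_i(G,i)$ for all $i\leq n$. In particular, $\{\Sigma\}$ solves $G$ exactly when $\Sigma(G)$ is safe.

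\subsection{Renamings and structural protocols}

\begin{definition}
A \textbf{renaming} $\pi:G\to G'$ is a bijection from the choices of $G$ to those of $G'$ that carries the unordered partition $\{C_1,\dots,C_n\}$ onto that of $G'$, and carries $W_G$ onto $W_{G'}$. A protocol $\Sigma$ is \textbf{structural} if
\[
\pi(\Sigma(G))=\Sigma(G')\quad\text{for every renaming }\pi:G\to G'.
\]
A principle is \textbf{structural} if all its protocols are.
\end{definition}

Note that a renaming may permute the players. Identity maps are renamings, and so are inverses and composites of renamings. A renaming $\pi:G\to G'$ maps the profiles of $G$ bijectively onto those of $G'$, the winning ones onto the winning ones. Hence $X$ is safe in $G$ if and only if $\pi(X)$ is safe in $G'$.

\begin{definition}
For a profile $w$ of $G$, let
\[
[w]:=\bigcup\,\{\pi(w)\mid \pi:G\to G\text{ is a renaming}\}.
\]
The profile $w$ \textbf{exhibits a bad symmetry} if $[w]$ is not safe. The game $G$ is \textbf{structurally indeterminate} if each of its winning profiles exhibits a bad symmetry.
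\end{definition}

\begin{remark}
Our renamings are the \emph{full renamings} $(\beta,\pi)$ of \cite{GKR}. We omit the permutation $\beta$ of the players because $\pi$ determines it.\footnote{In reading the definitions of structural equivalence and structural protocols in \cite{GKR}, we take $\beta(i)$ to be the player who owns $\pi(C_i)$, and a full renaming `of $G$' to be one from $G$ to itself. The latter is explicit in the second arXiv version.} Bad symmetry is defined there by $S_1(w)\times\dots\times S_n(w)\not\subseteq W_G$, where $S_i(w)=C_i\cap[w]$. This says that $[w]$ includes a losing profile, which agrees with our definition because $w\subseteq[w]$.
\end{remark}

\section{Coordination with a single structural convention}

\subsection{The characterisation}

We begin with the negative part, whose proof is that of \cite{GKR} in direct form.

\begin{theorem}\label{thm:negative}
If a structural principle solves a \WLC{} game $G$, then $G$ is not structurally indeterminate.
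\end{theorem}

\begin{proof}
Let $\Sigma$ belong to the principle. All players may follow $\Sigma$, so $\Sigma(G)$ is safe. Take a profile $w\subseteq\Sigma(G)$. Every renaming $\pi:G\to G$ satisfies $\pi(w)\subseteq\pi(\Sigma(G))=\Sigma(G)$. Thus $w\subseteq[w]\subseteq\Sigma(G)$, so $w$ is winning and $[w]$ is safe.
\end{proof}

The converse holds with one protocol for all games and all numbers of players.

\begin{theorem}\label{thm:positive}
There is a structural protocol $\Sigma$ such that $\{\Sigma\}$ solves every \WLC{} game that is not structurally indeterminate.
\end{theorem}

\begin{proof}
Consider pairs $(G,w)$, where $w$ is a profile of the game $G$. Call $(G,w)$ and $(G',w')$ equivalent if some renaming $G\to G'$ maps $w$ onto $w'$. Every pair is equivalent to one whose choices are natural numbers, and, games being finite, there are only countably many of those. So we can number the equivalence classes $0,1,2,\dots$ once and for all. Call the number of the class of $(G,w)$ the \textbf{type} of $w$ in $G$.

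Let $R_k(G)$ be the union of all profiles of type $k$ in $G$; it is empty if there are none. Define $\Sigma$ as follows.

\begin{quote}
\textbf{First safe type:} \textsf{$\Sigma(G)$ is the first safe set among $R_0(G),R_1(G),\dots$, if there is one. Otherwise $\Sigma(G)=A$.}
\end{quote}

\noindent
In both cases $\Sigma(G)$ meets every $C_i$, so $\Sigma$ is a protocol.

\emph{$\Sigma$ is structural.} A renaming $\pi:G\to G'$ maps the profiles of $G$ onto those of $G'$ and, by definition, preserves their types. Hence $\pi(R_k(G))=R_k(G')$ for all $k$. The two sequences therefore have their safe members in the same positions. As also $\pi(A)=A'$, we get $\pi(\Sigma(G))=\Sigma(G')$.

\emph{$\{\Sigma\}$ solves the required games.} If $G$ is not structurally indeterminate, then $[w]$ is safe for some profile $w$, say of type $k$. By definition, the profiles of type $k$ in $G$ are exactly the images of $w$ under the renamings $G\to G$. Hence $R_k(G)=[w]$. So the sequence has a safe member, and $\Sigma(G)$ is safe.
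\end{proof}

The next example shows what the safety test and the numbering are each needed for.

\begin{example}
Consider the following two-player game. The columns are the players' choices and the edges are the winning profiles.
\begin{center}
\begin{tikzpicture}[scale=0.55,choice/.style={draw,circle,fill=black,inner sep=2.1pt}]
\foreach \x/\y in {a/5,b/4,c/3,d/2,e/1,f/0}{
  \node[choice] (\x1) at (0,\y) {};
  \node[choice] (\x2) at (2.5,\y) {};
  \node at (-0.8,\y) {\small $\x_1$};
  \node at (3.3,\y) {\small $\x_2$};
}
\draw[thick] (a1)--(a2) (a1)--(b2) (b1)--(c2) (c1)--(c2) (d1)--(d2)
  (e1)--(e2) (e1)--(f2) (f1)--(e2) (f1)--(f2);
\end{tikzpicture}
\end{center}
Types of losing profiles never give safe sets, and the winning profiles are of three types. The top four edges share one type, since a renaming that swaps the players exchanges their two components. Their union includes the losing profile $\{a_1,c_2\}$, so the test rejects it. The other two types give the safe sets $\{d_1,d_2\}$ and $\{e_1,f_1,e_2,f_2\}$. These cannot be mixed, as $\{d_1,e_2\}$ is losing, and the numbering decides between them.
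\end{example}

\begin{remark}\label{rem:effective}
Like the construction in \cite{GKR}, ours can be made effective and needs no axiom of choice. Fix a computable list of the pairs whose choices are natural numbers, and number each class by the first position at which it occurs. Unused numbers do no harm. The type of a profile can then be found by trying all bijections to successive entries of the list. A game has finitely many profiles, so only finitely many sets $R_k(G)$ have to be tested.
\end{remark}

\subsection{On the steps that are avoided}\label{sec:comparison}

The proof of Theorem~\ref{thm:positive} in \cite{GKR} has three steps.
\begin{enumerate}
\item The game is encoded as a binary string under every ordering of its players and choices. A copy $G_s$ with the least code is selected.
\item Using an ordering that yields this code, the lexicographically first winning profile of $G_s$ without a bad symmetry is selected.
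\item The coordinates of that profile are carried back to $G$ along all renamings that match the appropriate player roles.
\end{enumerate}
The selections in the first two steps need not be unique. One therefore has to check that the output does not depend on them, and that the sets computed for the different players fit together.

A natural way to shorten this is to choose one representative from each class of games, fix a solution for each solvable representative, and transport it to the other members of the class. This method is standard; see \cite{OC} for a use in game theory and \cite[Theorem 3.26]{KP} for general group actions. It disposes of the binary strings. It still has all three steps, and one must still verify that the transported solution is well defined and wins.

Our proof retains from \cite{GKR} the idea of breaking ties by an agreed order, but it uses the order only to attach a number to each profile. No solution is selected in another copy of the game, so there is nothing to transport and no independence to verify. The protocol wins because its output is safe by definition, and we never need to know which type it ends up using.

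\section{Concluding remarks}

We have reproved the characterisation of structurally solvable \WLC{} games, including the existence of one protocol for all of them, from the countability of the types of profiles. We close with two comments on its scope.
\begin{itemize}
\item Finiteness enters the two proofs only in counting the types. They therefore apply unchanged to finite games that carry additional relations on the choices, from a fixed finite vocabulary, provided that renamings are required to preserve these relations. Games with additional structure, such as colours and priorities, are studied in \cite{GKRenriched}.
\item The simplification concerns the proof only. The algorithm of Remark~\ref{rem:effective} is an exhaustive search, and we claim no gain in efficiency. The numbering is also an arbitrary agreement, so the protocol is a convention and has no claim to be purely rational in the sense of \cite{GKR}.
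\end{itemize}

\begin{thebibliography}{99}

\bibitem{AK}
C.~Al\'os-Ferrer and C.~Kuzmics.
Hidden symmetries and focal points.
\emph{Journal of Economic Theory}, 148(1), 2013.

\bibitem{CH}
V.~P. Crawford and H.~Haller.
Learning how to cooperate: optimal play in repeated coordination games.
\emph{Econometrica}, 58(3), 1990.

\bibitem{GJS}
O.~Goldreich, B.~Juba, and M.~Sudan.
A theory of goal-oriented communication.
\emph{Journal of the ACM}, 59(2), 2012.

\bibitem{GKRenriched}
V.~Goranko, A.~Kuusisto, and R.~R\"onnholm.
Rational coordination in games with enriched representations.
In \emph{Proceedings of EUMAS 2017}. Springer.

\bibitem{GKR}
V.~Goranko, A.~Kuusisto, and R.~R\"onnholm.
Rational coordination with no communication or conventions.
arXiv:1706.07412, first posted in 2017. Theorem numbers refer to the extended version.

\bibitem{KP}
O.~Kammar and M.~Pretnar.
Mathematical foundations for symmetric programming and reasoning.
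arXiv:2611.17106, 2026.

\bibitem{Levin}
L.~A. Levin.
Universal sequential search problems.
\emph{Problems of Information Transmission}, 9(3), 1973.

\bibitem{Lewis}
D.~Lewis.
\emph{Convention: A Philosophical Study}.
Harvard University Press, 1969.

\bibitem{OC}
C.~Oesterheld and V.~Conitzer.
Safe Pareto improvements for delegated game playing.
\emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022. Conference version in AAMAS 2021.

\bibitem{Schelling}
T.~C. Schelling.
\emph{The Strategy of Conflict}.
Harvard University Press, 1960.

\bibitem{TDOF}
J.~Treutlein, M.~Dennis, C.~Oesterheld, and J.~Foerster.
A new formalism, method and open issues for zero-shot coordination.
In \emph{Proceedings of ICML 2021}, PMLR 139. arXiv:2106.06613.

\end{thebibliography}

\end{document}
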